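# A SUPERPOLYNOMIAL LOWER BOUND FOR STATIONARY PROJECTED TRIANGULAR SPLITTING METHODS ON NEARLY MONOTONE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we ask whether the modified general fixed point method can be tuned to solve every well-conditioned $P$-matrix linear complementarity problem in polynomially many sweeps. The parameters may depend arbitrarily on the system matrix, but not on the right-hand side or the iteration. The answer is yes for monotone problems, and we prove that it becomes no under an arbitrarily small departure from monotonicity. For every $\kappa>0$ and all large $n$, we construct a $P$-matrix of order $n$ in the class $P_*(\kappa)$, with bounded entries and polynomial conditioning. For every ordering of the unknowns and every choice of parameters, $\exp(cn^{1/4})$ sweeps are needed to guarantee that the error is halved, where $c=c(\kappa)>0$. For a second family, swept in its natural order, we show that the best local convergence factor is $1-\exp(-n^{1/2+o(1)})$.

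**Keywords.** Linear complementarity problem, $P$-matrix, $P_*(\kappa)$-matrix, matrix splitting, rate of convergence.

## 1. INTRODUCTION

For $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,A)$ asks for a vector $z$ with
$$z\ge0,\qquad Az+q\ge0,\qquad z^T(Az+q)=0.\tag{1}$$
It arises in optimization, game theory, contact mechanics and finance. It has a unique solution for every $q$ exactly when $A$ is a $P$-matrix [2].

Large problems are often solved by splitting methods, which update and project one unknown at a time. These include the methods of Cryer [3], Mangasarian [10], Ahn [1] and Fang [4]; see [8] for a recent survey. Kumar, Deepmala and Das [7] proposed the modified general fixed point method (MGFP), whose parameters are two positive diagonal matrices $\Omega_1,\Omega_2$ and a strictly lower triangular matrix $\phi$. They gave a convergence condition for $P$-matrices and observed that $\phi$ can save iterations. Their condition implies $\rho(|I-\Omega_2^{-1}A\Omega_1|)<1$, so it holds only for $H_+$-matrices. This leaves open what the method can achieve on $P$-matrices in general.

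There are grounds for optimism. Near a strictly complementary solution, the method is a linear iteration for a principal submatrix of $A$. The argument of Fisher and Fuller [5] shows that strongly graded diagonal parameters make all these linear iterations converge. Moreover, $\phi$ can reproduce an LU factor of any one principal submatrix, which makes the corresponding iteration matrix nilpotent. A lower bound must therefore use many principal submatrices at once, and it must hold for all $n(n+1)/2$ effective parameters and all $n!$ orderings.

We prove such a bound. Consider $P$-matrices with entries of modulus at most $2$ and Mathias–Pang constant [11] at least $1/(2n)$.

* If $A$ is also positive semidefinite, suitable parameters halve the error in $O(n^5\log n)$ sweeps (Theorem 9). This follows from a standard proximal point argument.
* For every $\kappa>0$, some of these matrices belong to $P_*(\kappa)$ and need $\exp(cn^{1/4})$ sweeps for every ordering and all parameters (Theorem 15). This is our main result. Interior point methods solve $P_*(\kappa)$ problems in polynomial time for fixed $\kappa$ [6].

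We also measure the benefit of $\phi$ on a simple Toeplitz family swept in its natural order (Theorem 17). The choice of $\phi$ tested in [7] has local convergence factor at least $1-e^{-cn}$, whereas the optimum over all $\phi$ is $1-\exp(-n^{1/2+o(1)})$.

Exponential lower bounds are classical for particular pivoting rules [14], [13], and polynomial lower bounds are known for the Gauss–Seidel method [16]. We know of no earlier superpolynomial bound that covers all triangular splittings of a polynomially conditioned matrix. Our results concern stationary one-sweep projected methods. They do not cover variable parameters, methods with additional memory, or modulus-based methods.

Section 2 collects notation and standard facts. Section 3 proves the results. Section 4 gives two examples with explicit constants, and Section 5 concludes.

## 2. PRELIMINARIES

We write $[n]=\{1,\dots,n\}$. For $J\subseteq[n]$, $A_J$ is the principal submatrix on $J$, with its original indices, and $\mathbf 1_J$ is the indicator vector of $J$. The vector of ones is $\mathbf 1$, and $\rho$ denotes the spectral radius.

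**DEFINITION 1** ([2], [11]). Put
$$\eta(A)=\min_{\|x\|_\infty=1}\max_i x_i(Ax)_i .$$
The matrix $A$ is a $P$-matrix if its principal minors are positive, or equivalently if $\eta(A)>0$.

**DEFINITION 2** ([6]). Put
$$S_\pm(x)=\sum_i\max\{0,\pm x_i(Ax)_i\}.$$
The matrix $A$ belongs to $P_*(\kappa)$ if $(1+4\kappa)S_+(x)\ge S_-(x)$ for all $x$. Thus $P_*(0)$ consists of the positive semidefinite matrices, not necessarily symmetric.

**DEFINITION 3.** Let $\mathcal W_n(\kappa)$ be the set of $n\times n$ matrices in $P_*(\kappa)$ with $|a_{ij}|\le2$ for all $i,j$ and $\eta(A)\ge1/(2n)$.

**LEMMA 4** ([15]). *Fix $k$ and a finite set of colours. If $n$ is large enough, every colouring of the pairs in $[n]$ has a $k$-element subset whose pairs all have the same colour.*

**LEMMA 5** (cf. [12]). *If every directed path in a finite acyclic digraph has at most $h$ arcs, then the vertices can be partitioned into at most $h+1$ sets, none of which contains an arc.*

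*Proof.* Group the vertices by the length of the longest path ending at them. ∎

**LEMMA 6.** (a) *Let $B$ be nonsingular and lower triangular. For $P=\{k_0<\dots<k_s\}$ put*
$$W(P)=(-1)^s\frac{b_{k_1k_0}\cdots b_{k_sk_{s-1}}}{b_{k_0k_0}\cdots b_{k_sk_s}}.$$
*For $i\le j$ in $J$, the entry $(B_J^{-1})_{ji}$ is the sum of $W(P)$ over all $P\subseteq J$ with minimum $i$ and maximum $j$.*

(b) *If a matrix $F$ of order $m$ has the entry $t$ on the diagonal, $u$ everywhere above it and $l$ everywhere below it, then*
$$(u-l)\det F=u(t-l)^m-l(t-u)^m .$$

*Proof.* Part (a) is the finite Neumann series. For (b), the determinant of $F-x\mathbf 1\mathbf 1^T$ is affine in $x$, and this matrix is triangular for $x=u$ and for $x=l$. ∎

## 3. MAIN RESULTS

Write $A=D-L-U$, where $D$ is diagonal and $L$, $U$ are strictly lower and strictly upper triangular. With $s_\pm=\max\{0,\pm s\}$, the MGFP of [7] is
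$$s^{(k+1)}=\big(I-\Omega_2^{-1}(D+\phi-U)\Omega_1\big)s^{(k)}_++\Omega_2^{-1}(L+\phi)\Omega_1s^{(k+1)}_+-\Omega_2^{-1}q .$$
Put $z^{(k)}=\Omega_1s^{(k)}_+$, $w^{(k)}=\Omega_2s^{(k)}_-$ and $B=\Omega_2\Omega_1^{-1}-L-\phi$. Multiplication by $\Omega_2$ gives
$$w^{(k+1)}=B(z^{(k+1)}-z^{(k)})+Az^{(k)}+q,\qquad 0\le z^{(k+1)}\perp w^{(k+1)}\ge0.\tag{2}$$
As the parameters vary, $B$ ranges over all lower triangular matrices with positive diagonal.

We also allow the unknowns to be reordered. Call $B$ a *sweep matrix* if its diagonal is positive and it becomes lower triangular under a simultaneous permutation of rows and columns. Such a $B$ is a $P$-matrix, so (2) determines $z^{(k+1)}$ uniquely.

**DEFINITION 7.** Let $A$ be a $P$-matrix, let $B$ be a sweep matrix, and let $z^*$ denote the solution of (1). The *halving time* $T(A,B)$ is the least $k$ such that
$$\|z^{(k)}-z^*\|_\infty\le\tfrac12\|z^{(0)}-z^*\|_\infty\quad\text{for all } q \text{ and all } z^{(0)}\ge0 .$$
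It is $\infty$ if there is no such $k$. For any square $A$, the *local convergence factor* is
$$r(A,B)=\max_{\emptyset\ne J\subseteq[n]}\rho(I-B_J^{-1}A_J).$$

The use of principal submatrices to describe the local rate goes back to Cryer [3].

**LEMMA 8.** *Let $A$ be a $P$-matrix and $B$ a sweep matrix. If $T=T(A,B)$ is finite, then $r=r(A,B)<1$ and $T\ge1/(2(1-r))$.*

*Proof.* Given $J$, put $z^*=\mathbf 1_J$, $w^*=\mathbf 1-\mathbf 1_J$ and $q=w^*-Az^*$. Let $z^{(k)}=z^*+e$, where $e$ is small and supported on $J$. Define $e'$, also supported on $J$, by $e'_J=(I-B_J^{-1}A_J)e_J$.

The vector $B(e'-e)+Ae+w^*$ vanishes on $J$ and is positive elsewhere, and $z^*+e'\ge0$. Hence $z^{(k+1)}=z^*+e'$. For a sufficiently small initial error this holds for the first $T$ sweeps, so the $T$-th power of $I-B_J^{-1}A_J$ has $\infty$-norm at most $1/2$. Thus $r^T\le1/2$, and Bernoulli's inequality gives $1-T(1-r)\le1/2$. ∎

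The same recursion governs the error near every strictly complementary solution, after one sweep has identified its support.

We first record the monotone case. The use of a triangular matrix to make a proximal step explicit is known; see [9].

**THEOREM 9.** *Let $A\in\mathcal W_n(0)$, $n\ge2$. The parameters $\Omega_1=I$, $\Omega_2=4nI$, $\phi=-U^T$ give $T(A,B)=O(n^5\log n)$.*

*Proof.* The matrix $H=B-A=4nI-D+U+U^T$ is symmetric, with eigenvalues in $[2n,6n]$. Write $\|x\|_H^2=x^THx$, and put $e=z^{(k+1)}-z^*$ and $\Delta=z^{(k+1)}-z^{(k)}$. By complementarity,
$$e_i(Ae+H\Delta)_i\le0\quad\text{for all } i.$$
Summation gives $e^TH\Delta\le0$, and therefore
$$\|z^{(k)}-z^*\|_H^2\ge\|e\|_H^2+\|\Delta\|_H^2 .$$
The componentwise inequalities also give $\eta(A)\|e\|_\infty\le\|H\Delta\|_\infty$, so $\|e\|_H^2\le144n^5\|\Delta\|_H^2$. Consequently
$$\|z^{(k)}-z^*\|_\infty\le\sqrt{3n}\,\Big(1+\frac1{144n^5}\Big)^{-k/2}\|z^{(0)}-z^*\|_\infty .\qquad∎$$

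We now construct the hard matrices. Fix $0<\kappa\le1/4$ and put
$$M=2+\frac1{2\kappa},\qquad\varepsilon=(130M)^{-3},\qquad p=\lceil\sqrt n\,\rceil .$$
The *classes* of $[n]$ are its residue classes modulo $p$. Define $A^{(n)}=(a_{ij})$ by
$$a_{ij}=\begin{cases}1-\varepsilon,&i=j,\\ \operatorname{sgn}(j-i)-2\varepsilon,&i,j\text{ in different classes},\\ -\tfrac12\operatorname{sgn}(j-i)-\varepsilon,&i\ne j\text{ in the same class}.\end{cases}\tag{3}$$
For large $n$ this matrix is not positive semidefinite. A parity argument shows that it is nevertheless a well-conditioned $P$-matrix.

**THEOREM 10.** *The matrix $A=A^{(n)}$ satisfies*
$$(1+4\kappa)S_+(x)-S_-(x)\ge\|x\|_2^2\quad\text{for all }x.\tag{4}$$
*In particular, $A^{(n)}\in\mathcal W_n(\kappa)$.*

*Proof.* Let $\sigma=\sum_ix_i$, and let $\sigma_t$ be the sum of the $x_i$ over the class $C_t$. The skew-symmetric part of $A$ does not contribute to $x^TAx$, so
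$$S_+-S_-=\|x\|_2^2+\varepsilon\sum_t\sigma_t^2-2\varepsilon\sigma^2.\tag{5}$$
It therefore suffices to prove $2\varepsilon\sigma^2\le4\kappa S_+$. Suppose this fails, and scale $x$ so that $\sigma=1$. Then $S_+<\varepsilon/(2\kappa)$, and (5) gives
$$S_+<M\varepsilon,\qquad S_-+\|x\|_2^2<M\varepsilon,\qquad\sum_t\sigma_t^2<M.\tag{6}$$

For $0\le i\le n$ define
$$f^i=1-2\varepsilon-2\sum_{j\le i}x_j,\qquad g_t^i=\Big(\frac32-\varepsilon\Big)\sigma_t-3\sum_{j\le i,\ j\in C_t}x_j .$$
For $i\in C_t$, formula (3) gives
$$(Ax)_i=f^{i-1}-g_t^{i-1}+\tfrac32x_i.\tag{7}$$

The end values are $g_t^0=(\frac32-\varepsilon)\sigma_t$ and $g_t^n=-(\frac32+\varepsilon)\sigma_t$. For each class, at most one of them lies in $(\frac14,\frac34)$, and this requires $|\sigma_t|>1/8$. By (6), fewer than $64M$ end values lie in that interval. Hence it contains an open subinterval of length $1/(130M)$ that is free of end values.

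Let $\Phi$ be a continuously differentiable, piecewise quadratic function that equals $0$ to the left of this subinterval and $1$ to its right. It can be chosen so that $\Phi'$ has Lipschitz constant $\Lambda=4(130M)^2$. Put
$$\Psi^i=3\Phi(f^i)-2\sum_t\Phi(g_t^i).$$
We have $\Phi(f^0)=1$ and $\Phi(f^n)=0$, while every $\Phi(g_t^0)$ and $\Phi(g_t^n)$ is $0$ or $1$. Thus $\Psi^0-\Psi^n$ is an odd integer.

At a step $i\in C_t$, the value $f$ changes by $-2x_i$, the value $g_t$ changes by $-3x_i$, and the other values stay fixed. Taylor's formula and (7) give
$$|\Psi^i-\Psi^{i-1}|\le6\Lambda|x_i|\,|f^{i-1}-g_t^{i-1}|+15\Lambda x_i^2\le6\Lambda|x_i(Ax)_i|+24\Lambda x_i^2 .$$
Summing and using (6), we obtain
$$1\le|\Psi^0-\Psi^n|\le30\Lambda M\varepsilon=\frac{12}{13},$$
a contradiction. This proves (4).

Finally, (4) and $\kappa\le1/4$ imply $S_+(x)\ge\|x\|_2^2/2$. Hence $\eta(A)\ge1/(2n)$. ∎

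Next we show that a fast splitting must be close to uniform on large sets of indices.

**DEFINITION 11.** A lower triangular matrix $B$ is *tame* if, for some $d>0$, its diagonal entries lie in $[d,2d]$ and every entry of every $B_J^{-1}$ has modulus at most $8/d$. Principal submatrices of a tame matrix are tame.

**LEMMA 12.** *Let $\theta,a\in(0,1]$. Suppose that $A$ has all diagonal entries equal to $\theta$ and that $|a_{ij}|\ge a$ for $i\ne j$. Let $B$ be lower triangular with positive diagonal and $r(A,B)=1-\delta<1$. Then $[n]$ can be partitioned into at most*
$$\log_2\frac4\delta\cdot\log_4\frac{16n}{a\delta}$$
*sets $V$ such that each $B_V$ is tame.*

*Proof.* Every eigenvalue $\mu$ of every $B_J^{-1}A_J$ satisfies $|1-\mu|\le1-\delta$. Hence
$$\frac\theta2<b_{ii}\le\frac\theta\delta,\qquad0<\operatorname{tr}(B_J^{-1}A_J)\le2n.\tag{8}$$
Divide $[n]$ into at most $\log_2(4/\delta)$ *bands*, on each of which $b_{ii}\in[d,2d]$ for some $d\le1/\delta$.

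Fix a band. For $i<j$ in it, draw an arc $i\to j$ if the band contains a set $J$ with minimum $i$, maximum $j$ and $|(B_J^{-1})_{ji}|>8/d$. Consider a path $i_0\to\dots\to i_h$ with $h\ge1$. Let $J_1,\dots,J_h$ be the corresponding sets and let $J$ be their union.

By Lemma 6(a), for every set $K$,
$$\tau(K):=\operatorname{tr}(B_K^{-1}A_K)=\sum_{\emptyset\ne P\subseteq K}a_{\min P,\max P}\,W(P),$$
where $\tau(\emptyset)=0$. Inclusion–exclusion isolates the sets $P\subseteq J$ that contain all of $i_0,\dots,i_h$. Their weights factor at these indices, so
$$\sum_{X\subseteq\{i_0,\dots,i_h\}}(-1)^{|X|}\tau(J\setminus X)=a_{i_0i_h}\prod_{s=1}^h(B_{J_s}^{-1})_{i_si_{s-1}}\prod_{s=1}^{h-1}b_{i_si_s}.$$
The left side has modulus at most $2^{h+1}\cdot2n$. The right side has modulus at least $a8^h/d$. Therefore $4^h\le4n/(a\delta)$.

By Lemma 5, the band splits into at most $\log_4(16n/(a\delta))$ sets without arcs. By Lemma 6(a), $(B_J^{-1})_{ji}$ depends only on $J\cap[i,j]$. Hence $B$ is tame on each of these sets. ∎

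Let $E_m(\theta,u,v)$ be the matrix of order $m$ with $\theta$ on the diagonal, $u$ above it and $-v$ below it. The next lemma shows that no tame matrix gives a convergent splitting of all its principal submatrices. The case $b=0$ in the proof is a form of the classical instability of long negative feedback loops [17].

**LEMMA 13.** *Let $0<u<v$ and $\theta\ge u$. For all sufficiently large $m$, every tame $B$ of order $m$ satisfies $r(E_m(\theta,u,v),B)\ge1$.*

*Proof.* Write $E_m=E_m(\theta,u,v)$, and note that every principal submatrix of $E_m$ has the same form. Suppose there are counterexamples of arbitrarily large order. Scale each one so that $d=1$. The eigenvalues of all the matrices $B_J^{-1}E_{|J|}$ still have positive real parts. The diagonal entries of $B$ lie in $[1,2]$, and its submatrices of order two show that $|b_{ji}|\le32$.

By the pigeonhole principle and Lemma 4, for every $k$ some counterexample has a principal submatrix of order $k$ with the following property. Its diagonal entries differ from one another by at most $1/k$, and so do its strictly lower entries.

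Pass to a subsequence along which both values converge, and divide by the limiting diagonal value. We obtain a real number $b$. Let $B_m$ be the lower triangular matrix of order $m$ with unit diagonal and all strictly lower entries $b$. By continuity, for every $m$:

* the entries of $B_m^{-1}$ have modulus at most $16$;
* $\det(E_m+\lambda B_m)$ has no zero with $\operatorname{Re}\lambda>0$.

Since $(B_m^{-1})_{m1}=-b(1-b)^{m-2}$, the first property forces $b\ge0$. By Lemma 6(b),
$$(u+v-b\lambda)\det(E_m+\lambda B_m)=u\big(\theta+v+(1-b)\lambda\big)^m+(v-b\lambda)(\theta-u+\lambda)^m.\tag{9}$$

If $b=0$, put $\zeta=\ln(v/u)+\mathrm i\pi$. The right side of (9) vanishes at
$$\lambda_m=u-\theta+\frac{u+v}{e^{\zeta/m}-1}.$$
Here $\lambda_m/m\to(u+v)/\zeta$, which has positive real part. This contradicts the second property.

If $b>0$, put $\lambda_0=(u+v)/b$ and $\tau=\theta-u+\lambda_0>0$. Substitute $\lambda=\lambda_0+\zeta/m$ in the right side of (9) and divide by $\tau^m$. The result converges, locally uniformly in $\zeta$, to
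$$u\big(e^{(1-b)\zeta/\tau}-e^{\zeta/\tau}\big).$$
By Hurwitz's theorem there are zeros $\zeta_m\to2\pi\mathrm i\tau/b$. For large $m$, the number $\lambda_0+\zeta_m/m$ differs from $\lambda_0$ and has positive real part. It is therefore a zero of the determinant, which is again a contradiction. ∎

The last lemma shows that no ordering of $A^{(n)}$ avoids such submatrices.

**LEMMA 14.** *Let the indices of $[n]$ be visited in any order, and let $V\subseteq[n]$ satisfy $|V|>2m^2p$. Then $V$ contains either*

1. *$m$ indices from different classes that are visited in increasing order, or*
2. *$m$ indices from one class that are visited in decreasing order.*

*Proof.* Suppose the second alternative fails. Call $\lceil i/p\rceil$ the *row* of $i$. There are at most $p$ rows, and the indices in one row belong to different classes. Call $j$ a *predecessor* of $i$ if $j$ lies in an earlier row and is visited before $i$.

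Put $V_1=V$. Let $V_{k+1}$ consist of those $i\in V_k$ whose predecessors in $V_k$ meet at least $m$ classes. We claim that $|V_k\setminus V_{k+1}|\le2mp$.

Call $i\in V_k$ *leading* if it has no predecessor in $V_k$ from its own class. The leading indices of a class are visited in decreasing order, so there are fewer than $m$ of them in each class.

Now suppose a row contains $m$ non-leading indices of $V_k\setminus V_{k+1}$. Each has a predecessor in $V_k$ from its own class. All these predecessors are also predecessors of whichever of the $m$ indices is visited last. That index would then belong to $V_{k+1}$, a contradiction. This proves the claim.

It follows that $V_m$ contains an index $i_m$. For $k=m-1,\dots,1$, choose a predecessor $i_k\in V_k$ of $i_{k+1}$ from a class not used so far. This gives the first alternative. ∎

We can now prove the main result.

**THEOREM 15.** *For every $0<\kappa\le1/4$ there are $c>0$ and $n_0$ with the following property. For $n\ge n_0$, the matrix $A^{(n)}\in\mathcal W_n(\kappa)$ satisfies*
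$$r(A^{(n)},B)\ge1-\exp(-cn^{1/4})\qquad\text{and}\qquad T(A^{(n)},B)\ge\exp(cn^{1/4})$$
*for every sweep matrix $B$, that is, for every ordering of the unknowns and all $\Omega_1$, $\Omega_2$ and $\phi$.*

*Proof.* Choose $m$, depending only on $\kappa$, so that Lemma 13 holds for both
$$E_m(1-\varepsilon,\,1-2\varepsilon,\,1+2\varepsilon)\quad\text{and}\quad E_m(1-\varepsilon,\,\tfrac12-\varepsilon,\,\tfrac12+\varepsilon).\tag{10}$$
By Lemma 8 we may assume that $r(A^{(n)},B)=1-\delta<1$. Visit the indices in an order that makes $B$ lower triangular. Lemma 12, applied in this order with $a=1/4$, partitions $[n]$ into $O(\log^2(2n/\delta))$ sets on which $B$ is tame.

Suppose one of these sets has more than $2m^2p$ elements. By Lemma 14 and (3), it contains $m$ indices on which $A^{(n)}$, written in the order of the sweep, is one of the matrices (10). Lemma 13 then gives $r(A^{(n)},B)\ge1$, a contradiction. Hence
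$$n\le2m^2p\cdot O\big(\log^2(2n/\delta)\big).$$
Since $p\le2\sqrt n$, this gives $\delta\le2n\exp(-c'n^{1/4})$ with $c'=c'(\kappa)>0$. With Lemma 8, both assertions follow for $c=c'/2$ and large $n$. ∎

The classes $\mathcal W_n(\kappa)$ increase with $\kappa$, so such matrices exist for every $\kappa>0$.

**REMARK 16.** Damping each sweep by a fixed factor $\lambda\in(0,1]$, as in [10] and [1], replaces $B$ by $B/\lambda$ in the linear recursion of Lemma 8. The same bounds therefore hold.

One may also let $B$ be a $P$-matrix that is block triangular in some ordering, with blocks of order at most $s$. Lemma 8 is unchanged. Applying the proof above to a set containing one index from each block gives
$$1-r(A^{(n)},B)\le2n\exp(-c'n^{1/4}s^{-1/2}).$$

Finally, we determine how much $\phi$ can gain on a simpler family with a fixed ordering.

**THEOREM 17.** *Fix $\beta>1$ and let $A=E_n(1,1,\beta)$. Then $A$ satisfies (4) with $1+4\kappa=\beta^2$. Moreover, there is $c=c(\beta)>0$ such that the following hold for all large $n$.*

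1. *Every lower triangular $B$ with positive diagonal has $r(A,B)\ge1-e^{-c\sqrt n}$.*
2. *Some such $B$ has $r(A,B)\le1-n^{-15\sqrt n}$.*
3. *If $\phi=\alpha(L+U^T)$ with $\alpha\in\mathbb R$, the form tested in [7], then $r(A,B)\ge1-e^{-cn}$ for all $\Omega_1,\Omega_2$.*

Part 2 concerns the local factor only. It does not assert convergence from every starting vector.

*Proof.* Put $\gamma=1+\beta$ and $\sigma=\sum_i x_i$. Let $u_i=\sigma-\gamma\sum_{j<i}x_j$ for $1\le i\le n+1$. Then
$$u_i=(Ax)_i,\quad u_{i+1}=u_i-\gamma x_i\quad(i\le n),\qquad u_1=\sigma,\quad u_{n+1}=-\beta\sigma.\tag{11}$$
To prove (4), assume $\sigma\ge0$. Convexity gives
$$(u_i)_+^2-(u_{i+1})_+^2\le2\gamma(x_iu_i)_+ ,$$
and summation gives $\sigma^2\le2\gamma S_+$. Now (4) follows from
$$S_+-S_-=\tfrac\gamma2\|x\|_2^2-\tfrac{\beta-1}2\sigma^2 .$$
Applied to principal submatrices, (11) also shows that $\|A_J^{-1}\|_\infty\le1$.

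Below, $m$ is given by Lemma 13 for $(1,1,\beta)$. In parts 1 and 3 we may assume $r(A,B)=1-\delta<1$.

*Part 1.* Each set in Lemma 12 has fewer than $m$ elements. Hence
$$n\le(m-1)\log_2\frac4\delta\cdot\log_4\frac{16n}\delta,\tag{12}$$
which proves the assertion.

*Part 2.* Split $[n]$ into at most $p$ consecutive groups of size at most $p$. If $j$ is the $k$-th index of its group, put $b_{jj}=n^{6k}$. Put $b_{ji}=-n^2b_{jj}$ when $i$ lies in an earlier group, and let all other entries be zero. We claim that
$$A_J+(\gamma/y)B_J\ \text{ is nonsingular whenever } y\ne0,\ |\arg y|\le2\pi/3.\tag{13}$$

Let $x$ be a null vector, and define $\sigma$ and $u_j$ as in (11), using only the indices in $J$. Let $X$ be $-\gamma$ times the sum of the $x_i$ in the groups preceding the group of $j$. The $j$-th equation is
$$-\gamma x_j=(y/b_{jj})u_j+n^2X.$$
If $\sigma=0$, induction gives $x=0$. Otherwise normalize $\sigma=1$. Then $X$ starts at $0$ and must equal $-\gamma$ after the last group.

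Consider a group that meets $J$ in $s\ge1$ indices, and let $\xi_1,\dots,\xi_s$ be the corresponding numbers $y/b_{jj}$. They have the argument of $y$, and $|\xi_{k+1}|\le n^{-6}|\xi_k|$. Within the group, $u$ starts at $1+X$ and is updated by $u\mapsto(1+\xi_k)u+n^2X$. The next value $X'$ therefore satisfies
$$1+X'=\Pi\big[(1+\xi_1)(1+X)+n^2QX\big],\tag{14}$$
where
$$\Pi=\prod_{k=2}^s(1+\xi_k),\qquad Q=\sum_{k=1}^s\prod_{l=2}^k(1+\xi_l)^{-1}.$$
In the sector under consideration, $|1+\xi|\ge\max\{\sqrt3/2,\,1-|\xi|\}$, and $|1+\xi|\ge1$ if $|\xi|\ge1$. Hence every partial product has modulus at least $1/2$, so $|\Pi|\ge1/2$ and $|Q|\le2p$. If $|\xi_1|\le n^4$, then also
$$\Pi=1+O(|\xi_1|n^{-6}),\qquad Q=s\big(1+O(n^{-2})\big).$$

After $t\le p$ groups, call $X$ *large* if $|X|\ge\sqrt n$, and *aligned* if $X=0$ or $|\arg(X/y)|\le t/(10p)$. We show by induction that $X$ is always large or aligned. Let $c_0$ denote positive absolute constants. In both situations $|1+X|\ge c_0(1+|X|)$. There are four cases.

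* Let $|\xi_1|>n^4$. The first term in the bracket of (14) has modulus at least $c_0n^4(1+|X|)$, and the second at most $2n^2p|X|$. So $X'$ is large.
* Let $|\xi_1|\le n^4$ and let $X$ be large. The bracket equals $(1+\xi_1+n^2Q)X+1+\xi_1$. Since $1+n^2Q$ has argument $O(n^{-2})$, we have $|1+\xi_1+n^2Q|\ge c_0(n^2+|\xi_1|)$. So $X'$ is large.
* Let $n<|\xi_1|\le n^4$ and let $X$ be aligned. Either the second term in the bracket vanishes, or the two terms make an angle of at most $2\pi/3+1/4<\pi$. The bracket thus has modulus at least $c_0n$, and $X'$ is large.
* Let $|\xi_1|\le n$ and let $X$ be aligned. Then
$$X'=\Pi(1+\xi_1+n^2Q)X+\xi_1\big(1+O(n^{-5})\big).$$
The coefficient of $X$ has argument $O(1/n)$, which is smaller than $1/(10p)$ in modulus. So $X'$ is aligned after $t+1$ groups.

For large $n$, the number $-\gamma$ is neither large nor aligned. This proves (13).

Consequently every eigenvalue $\mu$ of $B_J^{-1}A_J$ satisfies $|\arg\mu|<\pi/3$. Since there are at most $p$ groups, the Neumann series gives $\|B_J^{-1}\|_\infty\le n^{3p}$. Also $\|B_J\|_\infty\le n^{6p}(1+n^3)$, $\|A_J\|_\infty\le\beta n$ and $\|A_J^{-1}\|_\infty\le1$. Thus $R^{-1}\le|\mu|\le R$ with $R=n^{7p}$.

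Replace $B$ by $2RB$. The new eigenvalues $\mu'$ satisfy
$$|1-\mu'|^2\le1-|\mu'|+|\mu'|^2\le1-\frac1{4R^2},$$
which proves part 2 for large $n$.

*Part 3.* Here all strictly lower entries of $B$ have one value $b$. Write $d_i=b_{ii}$. By Lemma 6(a), for $i<j$,
$$(B_J^{-1})_{ji}=-\frac b{d_id_j}\prod_{k\in J,\ i<k<j}\Big(1-\frac b{d_k}\Big).\tag{15}$$
Moreover, $\operatorname{tr}(B_J^{-1}A_J)$ is the sum of all entries of $B_J^{-1}$. We use the bands from the proof of Lemma 12.

Suppose $b\ge0$. By (8), $b<d_i+d_j$ for every pair $i\ne j$, so $d_i>b/2$ with at most one exception. After removing that exception, (15) shows that $B$ is tame on every band. Hence $n\le1+m\log_2(4/\delta)$.

Suppose $b<0$. By (15), any $m$ indices of one band with $d_i\ge m|b|$ would give a tame submatrix. So at most $m\log_2(4/\delta)$ indices satisfy $d_i\ge m|b|$. Let $J$ consist of the others. If $|J|\ge2$, then $B_J^{-1}$ is nonnegative, and its lower left entry is at least $(\delta/m)(1+1/m)^{|J|-2}$. By (8), $|J|=O(\log(2n/\delta))$.

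In both cases $n=O(\log(2n/\delta))$, which proves part 3. ∎

## 4. NUMERICAL EXAMPLES

The constant in Theorem 15 comes from Ramsey's theorem and compactness, and we have not estimated it. In this section we give explicit constants for the family of Theorem 17. All figures are evaluations of proved formulas.

**EXAMPLE 18.** Let $A=E_n(1,1,5000)$, so $\gamma=5001$. We show that Lemma 13 holds with $m=3$.

Let $B$ be tame of order three, scaled so that $d=1$. Put $C=B^{-1}$, and let $N$ be the strictly lower triangular matrix of ones. Then $E_3=\mathbf 1\mathbf 1^T-\gamma N$, and
$$\det(I+xCE_3)=1+x\,\mathbf 1^T(B-\gamma xN)^{-1}\mathbf 1=1+c_1x+c_2x^2+c_3x^3 .$$
Tameness gives
$$|c_1|=|\mathbf 1^TC\mathbf 1|\le27,\qquad|c_2|=\gamma|\mathbf 1^TCNC\mathbf 1|\le19\gamma,\qquad c_3=\frac{\gamma^2}{\det B}\ge\frac{\gamma^2}8 .$$
If all eigenvalues of $CE_3$ had positive real parts, the Routh–Hurwitz criterion would give $c_1c_2>c_3$. This would require $\gamma<4104$, which is false.

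Now (12) gives $n\le\log_2^2(16n/\delta)$. By Lemma 8, every lower triangular $B$ with positive diagonal satisfies
$$T(A,B)\ge\frac{2^{\sqrt n}}{32n}.$$

*Table 1. Lower bounds for the halving time in Example 18, valid for all $\Omega_1,\Omega_2,\phi$ in the natural order.*

| $n$ | 900 | 1600 | 2500 | 10000 |
|---|---|---|---|---|
| Sweeps | $3.7\cdot10^4$ | $2.1\cdot10^7$ | $1.4\cdot10^{10}$ | $3.9\cdot10^{24}$ |

**EXAMPLE 19.** Let $A=E_n(1,1,\beta)$ with $\beta>1$, and sweep backwards with $b_{ij}=\gamma=1+\beta$ for $j\ge i$. By (11), each $B_J^{-1}A_J$ is lower triangular with diagonal $(1,\dots,1,1/\gamma)$. Hence
$$r(A,B)=\frac\beta{1+\beta}$$
for every $n$. The fixed ordering in Theorem 17 is therefore essential. The matrices (3) remove this dependence by interlacing two opposite orders.

## 5. CONCLUSION

In this article, we showed that the stationary MGFP can be tuned to have polynomial halving time throughout $\mathcal W_n(\kappa)$ if and only if $\kappa=0$. For every $\kappa>0$, an explicit matrix with five distinct entries requires $\exp(cn^{1/4})$ sweeps under every ordering and every choice of parameters. On a Toeplitz family in its natural order, a general $\phi$ improves the local factor from at best $1-e^{-cn}$ to $1-\exp(-n^{1/2+o(1)})$, and no further. We do not know whether the exponent $1/4$ in Theorem 15 can be increased, or whether a similar bound holds for modulus-based and multistep methods.
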